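# DECEIVING INDUCTIVE INFERENCE MACHINES: THE LIMITS OF STRONG IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

A scientist who settles on a law for good would like to know that the law is true. L. Blum and M. Blum [4] call an inference machine *strong* on a set of functions if it never settles on a false law for a member of that set. They found that a machine strong on the recursive functions can identify arbitrarily difficult 0-1 valued functions, and that a machine strong on all total functions cannot. The guarantee offered by their powerful machines must therefore give out somewhere among the nonrecursive functions.

This paper determines where. We give an oracle to the source of the data and none to the machine. We then ask which oracles can deceive *every* machine that identifies a given set. For three families of examples in [4], with their recursive parameters allowed to vary, the answers are three classical notions: PA degree, effective bi-immunity, and diagonal nonrecursiveness. For the machines strong on the recursive functions, taken all together, the guarantee extends exactly to the oracles that are low for isomorphism.

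## 1. Introduction

Fix any acceptable Gödel numbering $(\phi_i)$ and any complexity measure $(\Phi_i)$ [5]. Put $\Phi_i(x)=\infty$ when $\phi_i(x)$ diverges. Functions are total unless called partial or finite. $F$ is the set of all functions from $N$ to $N$, $R$ the set of recursive ones, and $R^X$ the set of those recursive in $X$. $P_\infty$ is the set of partial recursive functions with infinite domain.

A machine is fed an enumeration of the graph of a partial function $\psi$, possibly with pauses $*$, and outputs indices from time to time. It *converges to* $i$ if it outputs $i$ and never afterwards outputs anything else. It *identifies* $\psi$ if it converges to an index of an extension of $\psi$. It is *strong* on a set if it identifies each member on which it converges. (Later papers say *reliable*.) As in [4], machines are taken to be order independent: whether they converge, and to what, does not depend on the enumeration.

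Say that a function $Y$ **deceives** $M$ if $M$ converges on $Y$ to an $i$ with $\phi_i\ne Y$. Say that an oracle $X$ **defeats** $S\subseteq R$ if every machine that identifies $S$ is deceived by some member of $R^X$. Thus $X$ defeats $S$ iff no machine strong on $R^X$ identifies $S$.

The following sets are applications 2, 1 and 4 of [4, §6]. Each is identified by a machine strong on $R$. The parameters $\sigma,h$ are always recursive. Our proofs work whether "increasing" is read strictly or weakly.

**Example 1.** When $\Phi_i(x)<\infty$, let $K_i(x)$ be 1 if $\Phi_x(x)\le\Phi_i(x)$ and 0 otherwise. Elsewhere $K_i$ is undefined. $B$ is the set of those approximations $K_i$ to the halting problem for which $\Phi_i$ is total and increasing.

**Example 2.** $A(\sigma,h)$ is the set of 0-1 valued $f\in R$ having a program $i$ such that $\Phi_i$ is increasing and, for every program $j$ for $f$, the inequality $\Phi_i(x)\le h(x,\Phi_j(x))$ fails for at most $\sigma(j)$ integers $x$.

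**Example 3.** $C(\sigma,h)$ is the set of $f\in R$ having a program $i$ such that, for every program $j>i$ for $f$ and every $x>i$,
$$\Phi_i(x)<\sum_{z\le\sigma(j,x)}h(z,\Phi_j(z)).$$
$C_{01}(\sigma,h)$ is the set of its 0-1 valued members.

We need some terms from recursion theory (see [7]). A *tree* is a set of finite strings of integers closed under prefixes, and $[T]$ is the set of its infinite paths.

- A function $d$ is *DNR* (diagonally nonrecursive) if $d(n)\neq\phi_n(n)$ whenever the latter is defined.
- $X$ has *PA degree* if it computes a 0-1 valued DNR function. Equivalently, it computes a path of every infinite recursive binary tree.
- A 0-1 valued $Y$ is *bi-immune* if it has no subfunction in $P_\infty$. It is *effectively bi-immune* if there is a recursive $b$ such that $\phi_j\subseteq Y$ implies $|\mathrm{dom}\,\phi_j|\le b(j)$.
- $X$ is *low for isomorphism* if any two recursive structures with an $X$-recursive isomorphism have a recursive one [8]. Franklin and Turetsky [10] proved that this holds iff every recursive tree with an $X$-recursive path has a recursive path, and iff the same is true of binary trees.

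**Main Theorem.** For every oracle $X$, the two conditions in each row are equivalent.

| | $X$ defeats | if and only if $X$ |
|---|---|---|
| (i) | $B$ | has PA degree |
| (ii) | $A(\sigma,h)$ for some $\sigma,h$ | computes an effectively bi-immune function |
| (iii) | $C_{01}(\sigma,h)$ for some $\sigma,h$ | computes a recursively bounded DNR function |
| (iv) | $C(\sigma,h)$ for some $\sigma,h$ | computes a DNR function |
| (v) | some $S\subseteq R$ identified by a machine strong on $R$ | is not low for isomorphism |

Known results about the right-hand column show that each row implies the next and that no implication reverses.

- Every PA degree computes a Martin-Löf random function, and these are effectively bi-immune. But almost no random function has PA degree [3, 7, 14].
- The implication from (ii) to (iii), and the failure of its converse, are Theorems 2.1 and 3.2 of [3].
- That (iv) does not imply (iii) is proved in [2].
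- The DNR functions are the paths of a recursive tree, so (iv) implies (v). An incomplete nonrecursive r.e. set satisfies (v) (see section 3), but fails (iv) by Arslanov's criterion [7].

Section 7 adds a characterization for sets of 0-1 valued functions identified by machines strong on $P_\infty$. We show there that it differs from (v).

Strongness on an arbitrary set is defined in [4] and used in [15]. The comparisons known to us concern the sets of partial, total and recursive functions [4, 6, 20]. The closest result is that of Stephan and Zeugmann [19], who proved that no effective list of recursive functions contains $B$. Together with a compactness remark in [4], this gives the lower bound in row (i). The other halves of the equivalences are, to our knowledge, new. Oracles given to the *machine*, as in [1], pose a different problem. Among our tools, forcing changes of mind comes from [11, 4], patching programs from [4], and cancellation from [5].

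## 2. Three Lemmas

We regard strings as finite functions and write $\rho\tau$ and $\rho Y$ for concatenation. Fix an effective bijection $\tau\mapsto\#\tau$ from strings to $N$ that increases under proper extension.

Let $M_0,M_1,\dots$ list all machines, order independent or not. Call a step of a computation *quiet* if some output precedes it and the step produces no output different from the latest one. For a finite input sequence $\vec\alpha$, let $c_e(\vec\alpha)$ be the number of steps that are not quiet among the first $|\vec\alpha|$ steps of $M_e$ on $\vec\alpha$. For a string $\rho$, define $c_e(\rho)$ by feeding $\rho$ in increasing order.

The function $c_e$ is recursive uniformly in $e$ and does not decrease under extension. $M_e$ converges on an enumeration iff $c_e$ is bounded on its prefixes.

All our machines work by elimination. An *elimination rule* effectively assigns a partial recursive function $f_e$ to each *candidate* $e$, and enumerates pairs $(e,\theta)$, where $\theta$ is a finite function said to *eliminate* $e$. Candidate $e$ *survives* on $\psi$ if no $\theta\subseteq\psi$ eliminates it and $f_e$ agrees with $\psi$ wherever both are defined.

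**Lemma 1.** For each elimination rule there is an order independent machine $M$ that converges on $\psi$ iff some candidate survives on $\psi$. It then converges to an index of $f_e$ for the least survivor $e$. Consequently:

1. If $Y$ deceives $M$, then some $e$ with $f_e$ not total survives on $Y$.
2. If no recursive function deceives $M$, then $M$ identifies every recursive function on which some candidate survives.

*Proof.* By padding, give different candidates different indices. In stage $e$, output the index of $f_e$ and search for evidence that $e$ does not survive. If it is found, go to stage $e+1$. A total $f_e$ that survives on $Y$ equals $Y$, which gives 1. Part 2 is immediate. ■

**Lemma 2.** If $Y$ deceives $M$, then $Y$ is a path of a recursive tree all of whose paths deceive $M$. If $Y$ is 0-1 valued, the tree may be taken binary.

*Proof.* Let $M=M_e$ converge on $Y$ to $i$. Take a prefix $\rho$ of $Y$ so long that $\rho\not\subseteq\phi_i$ and $c_e$ has reached its final value. The tree consists of the prefixes of $\rho$ and the extensions $\tau$ of $\rho$ with $c_e(\tau)=c_e(\rho)$. On each path $M$ converges to $i$, which is wrong. In the 0-1 case keep only the binary strings. ■

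Any machine can be altered to diverge once it sees a value greater than 1. This preserves strongness on any set, and does not affect convergence on 0-1 valued inputs. So only 0-1 valued deceivers matter when the set to be identified is 0-1 valued.

**Lemma 3.** Let $(f_e)$ be uniformly partial recursive, each domain being $N$ or a finite initial segment of $N$.

1. One can effectively find a program $i=i(e)$ for $f_e$ such that, on its domain, $\Phi_i$ is strictly increasing and exceeds $f_e$.
2. Suppose that $t_e(x)\ge\max\{e,x\}$ is defined exactly when $f_e(x)$ is, and that the relation $t_e(x)\le t$ is decidable. Then there is a nondecreasing recursive $H$ with $\Phi_{i(e)}(x)\le H(t_e(x))$ for all $e$ and all $x\in\mathrm{dom}\,f_e$.

*Proof.* 1. Use the recursion theorem to define

> $\phi_i(x)=$ "Compute $f_e(x)$ and, if $x>0$, $\Phi_i(x-1)$. If $\Phi_i(x)$ is less than or equal to either number, diverge. Otherwise output $f_e(x)$."

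The test cannot succeed, since $\phi_i(x)$ would then both converge and diverge. The claim follows by induction on $x$.

2. Put $H(t)=\max\{\Phi_{i(e)}(x)\mid e,x\le t,\ t_e(x)\le t\}$, where $\max\emptyset=0$. ■

## 3. Strong Identification on $R^X$

Lemma 2 says that the deceivers of one machine come in trees. We now show that any recursive tree without recursive paths can be forced on all machines that identify a suitable set.

**Theorem 1.** Let $T$ be a recursive tree with no recursive path. There is a set $S_T\subseteq R$, consisting of 0-1 valued functions if $T$ is binary, such that:

1. Some machine identifies $S_T$ and is deceived only by functions $\rho Y$ with $Y\in[T]$.
2. For every machine $M$ that identifies $S_T$ there is a string $\rho$ such that $\rho Y$ deceives $M$ for all $Y\in[T]$.

*Proof.* For each $e$, let $f_e$ be the union of the values of $\rho$ in the following construction.

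> "Begin at time $e$ with $\rho$ empty.
>
> *Time $t$:* Let $\tau$ be the string with $\#\tau=t$. If $\tau\in T$ and $c_e(\rho\tau)>c_e(\rho)$, append $\tau$ to $\rho$. Go to time $t+1$."

Call the appended strings *blocks*. Let $S_T$ be the set of those $f_e$ that are total.

1\. Let $\rho\tau$ eliminate $e$ whenever $\rho$ is a value reached in construction $e$, $\tau\notin T$, and no proper prefix of $\tau$ is the next block after $\rho$. The last condition is settled by time $\#\tau$, so this is an elimination rule.

Suppose $f_e$ is total, $\rho$ is reached, $\rho\tau\subset f_e$ and $\tau\notin T$. The next block lies in $T$ and is comparable with $\tau$, so it is a proper prefix of $\tau$. Hence $e$ survives on $f_e$.

Suppose instead that $f_e$ is a finite string $\rho$ and that $e$ survives on a function $Z$. Then $Z=\rho Y$ for some $Y$. No block follows $\rho$, so every prefix of $Y$ is in $T$. No such $Z$ is recursive, and Lemma 1 gives the required machine.

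2\. Let $M=M_e$. If $f_e$ were total, it would be a member of $S_T$ on which $M$ diverges. So $\rho$ has a final value. If $Y\in[T]$, then all sufficiently long prefixes $\tau$ of $Y$ are examined after this value is reached, and so satisfy $c_e(\rho\tau)=c_e(\rho)$. Thus $M$ converges on the nonrecursive function $\rho Y$. ■

**Corollary.** For oracles $X$ and $Z$ the following are equivalent.

(a) Every $S\subseteq R$ identified by a machine strong on $R^Z$ is identified by a machine strong on $R^X$.

(b) Every recursive tree with an $X$-recursive path has a $Z$-recursive path.

The equivalence also holds with (a) restricted to sets of 0-1 valued functions and (b) to binary trees.

*Proof.* Assume (b). By Lemma 2, a machine deceived in $R^X$ is deceived in $R^Z$, so the same machine serves. (In the 0-1 case, first alter it as in section 2.) If $T$ refutes (b), then $S_T$ refutes (a). ■

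Taking $Z$ recursive and applying the theorem of Franklin and Turetsky proves row (v). It also shows that the set $S$ in that row may be taken 0-1 valued.

Two special cases of Theorem 1 are worth noting. First, let $W$ be r.e. and nonrecursive. Let $Y(x)=s+1$ if $x$ enters $W$ at stage $s$, and $Y(x)=0$ if $x\notin W$. Then $Y$ has the degree of $W$ and is the only path of a recursive tree $T$. So $S_T$ is defeated by exactly the oracles that compute $W$.

Second, Kleene constructed a recursive tree that has paths but no hyperarithmetical path [18]. It yields a set that can be identified strongly on all hyperarithmetical functions, yet not strongly on $F$.

## 4. Approximations to the Halting Problem

**Theorem 2.**

1. Some machine identifies $B$ and is deceived only by functions of PA degree.
2. Every oracle of PA degree defeats $B$.

*Proof.* 1. For $v\in\{0,1\}$, effectively choose a program $a(n,v)\ge n$ that halts, on any input, iff $\phi_n(n)=v$. Candidate $i$ stands for $K_i$. Eliminate it on input $Y$ upon finding any of the following:

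(a) integers $x<y$ with $\Phi_i(y)<\infty$ and $\Phi_i(x)>\Phi_i(y)$;

(b) an integer $y$ with $\Phi_y(y)<\infty$, $\Phi_y(y)\le\Phi_i(y)$ and $Y(y)=0$;

(c) an integer $n$ with $Y(a(n,0))\neq0$ and $Y(a(n,1))\ne0$.

If $\Phi_i$ is total and increasing, none of these occurs for $Y=K_i$.

Now suppose that $i$ survives on $Y$ and $\Phi_i(x)=\infty$. By (a), $\Phi_i(y)=\infty$ for all $y\ge x$. By (b), $Y(y)\ne0$ for each $y\ge x$ such that $\phi_y(y)$ converges. Put $d(n)=\min\{1,Y(a(n,0))\}$ and let $n\ge x$. If $\phi_n(n)=0$, then $d(n)=1$. If $\phi_n(n)=1$, then $d(n)=0$ by (c). So a finite variant of $d$ is a 0-1 valued DNR function, and $Y$ has PA degree. Apply Lemma 1.

2\. Let $M_e$ identify $B$. By Lemma 2 it suffices to show that some 0-1 valued function deceives $M_e$. Suppose none does. Then for each binary $\rho$, the tree of binary extensions $\tau$ of $\rho$ with $c_e(\tau)=c_e(\rho)$ has at most one path, because $M_e$ has the same limit on all its paths. Define

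> $g_\rho(x)=$ "Find $\ell>\max\{x,|\rho|\}$ such that all strings of length $\ell$ on this tree agree at $x$. Output their common value, or 0 if there are none."

By König's lemma $g_\rho$ is total. List these functions effectively as $g_0,g_1,\dots$. The list includes every 0-1 valued function on which $M_e$ converges, so it includes $B$.

This contradicts the theorem of Stephan and Zeugmann [19]. For completeness we give a proof. The recursion theorem and padding effectively give a program $x_n\ge n$ that halts iff $g_n(x_n)=0$. Let $r(x)=\Phi_x(x)$ if $x=x_n$ and $g_n(x)=0$ for some $n\le x$, and let $r(x)=0$ otherwise. Then $r$ is recursive, so Lemma 3 supplies a total increasing $\Phi_i>r$. Now $K_i(x_n)=1$ iff $g_n(x_n)=0$. Hence $K_i\in B$ is missing from the list. ■

This proves row (i). The proof of part 2 applies to every set of 0-1 valued functions that is contained in no effective list of recursive functions. Among such sets, then, $B$ is defeated by as few oracles as possible.

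## 5. Compressed Functions

**Theorem 3.**

1. For all $\sigma,h$, some machine identifies $A(\sigma,h)$ and is deceived only by effectively bi-immune functions.
2. For every effectively bi-immune $Y$ there are $\sigma,h$ such that each machine identifying $A(\sigma,h)$ is deceived by $\rho Y$ for some binary string $\rho$.

*Proof.* 1. The recursion theorem gives a recursive $u=u(i,j,x)$ with

> $\phi_u=$ "Enumerate the domain of $\phi_j$ until $\sigma(u)+1$ points $z\ge x$ have appeared. Call this set $E$. Copy $\phi_j$ on $E$ and $\phi_i$ elsewhere."

Candidate $i$ stands for $\phi_i$. Eliminate it on input $Y$ if $Y$ takes a value greater than 1. Also eliminate it if, for some $j$ and $x$, the set $E$ exists, $Y$ agrees with $\phi_j$ on $E$, and
$$\Phi_i(x)>\max_{z\in E}h(z,\Phi_u(z)).$$

Suppose that $i$ witnesses $f\in A(\sigma,h)$ and that $f$ agrees with $\phi_j$ on $E$. Then $\phi_u=f$. Since $|E|>\sigma(u)$, some $z\in E$ satisfies $\Phi_i(x)\le\Phi_i(z)\le h(z,\Phi_u(z))$. So $i$ survives on $f$.

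Suppose that $i$ survives on $Y$ and $\Phi_i(x)=\infty$. If $\phi_j\subseteq Y$, then $E$ cannot exist, so $|\mathrm{dom}\,\phi_j|\le x+\sigma(u(i,j,x))$. With $i$ and $x$ fixed, this bound is recursive in $j$. Hence $Y$ is effectively bi-immune, and Lemma 1 applies.

2\. Let $b$ witness that $Y$ is effectively bi-immune. As in Theorem 1, we try to make $M_e$ change its mind on blocks that resemble prefixes of $Y$. The difficulty is that a rival program $j$ may be fast at a few points of every block, whereas $\sigma(j)$ must bound the total. We therefore add blocks of a second kind, which cancel rivals.

*The construction.* It uses a recursive *quota* $q(j,e,m)$, chosen below. Construction $e$ builds a binary string $\rho$ from *cancelling* blocks and *changing* blocks. At the start of time $t$, let $n=|\rho|$, let $m$ be the number of blocks so far, and let $k$ be the number of changing blocks so far. Call $x$ *quick for $j$* at time $t$ if $n\le x\le t$ and $\Phi_j(x)\le t$.

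> "Begin at time $e$ with $\rho$ empty and no program cancelled.
>
> *Time $t$, case A:* some uncancelled $j\le e+k$ has a quick point. Take the uncancelled $j\le t$ in increasing order. If $j$ has a quick point that has no value yet, give the least such point $x$ a value in $\{0,1\}$ different from $\phi_j(x)$, and cancel $j$. Give the remaining points of $[n,t]$ the value 0. Append these values as a cancelling block.
>
> *Time $t$, case B:* otherwise. Call a binary $\tau$ of length $t+1-n$ *admissible* if each $j\le t$ for which $\phi_j$ agrees with $\rho\tau$ at all points quick for $j$ has at most $q(j,e,m)$ quick points. If some admissible $\tau$ has $c_e(\rho\tau)>c_e(\rho)$, append the first such $\tau$ as a changing block.
>
> In either case go to time $t+1$."

Note that $n\le t$ and $e+k\le t$ always hold. Each cancelling block cancels a new program $j\le e+k$, namely the least uncancelled one with a quick point. There have thus been at most $e+k+1$ cancelling blocks, and so at all times
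$$m\le e+2k+1.\tag{1}$$

*The quota.* By the s-m-n theorem there is a recursive $a=a(v,j,e,m)$ with

> $\phi_a=$ "Run construction $e$ with quota $\phi_v$ until it has $m$ blocks, and let $n$ be their total length. List the points $x\ge n$ of $\mathrm{dom}\,\phi_j$ in order of $\max\{x,\Phi_j(x)\}$, breaking ties by size. Wait for the first $\phi_v(j,e,m)+1$ of them. For these $x$, map $x-n$ to $\phi_j(x)$. Diverge everywhere else."

By the recursion theorem choose $v$ with $\phi_v(j,e,m)=b(a(v,j,e,m))$ for all $j,e,m$. Put $q=\phi_v$. This function is total because $a$ and $b$ are.

**Claim 1.** In case B, the prefix $\tau$ of $Y$ of length $t+1-n$ is admissible.

Otherwise some $j$ has more than $q(j,e,m)$ quick points, and $\phi_j$ agrees with $\rho\tau$ at all of them. The quick points form an initial part of the list used by $\phi_a$, where $a=a(v,j,e,m)$. Hence $\phi_a\subseteq Y$, and its domain has $q(j,e,m)+1=b(a)+1$ elements. This contradicts the choice of $b$. □

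Let $f_e$ be the union of the values of $\rho$, and let $t_e(x)$ be the time at which $x$ receives its value. Take $H$ from Lemma 3 and put
$$h(x,y)=H(y),\qquad \sigma(j)=2j+\sum_{e<j}\ \sum_{m<2j}q(j,e,m).$$

**Claim 2.** If $f_e$ is total, then $f_e\in A(\sigma,h)$.

Let $i=i(e)$, so that $\Phi_i$ is increasing. Let $\phi_j=f_e$. Then $j$ is never cancelled. If $\Phi_i(x)>H(\Phi_j(x))$, then $\Phi_j(x)<t_e(x)$, so $x$ is quick for $j$ when it receives its value. We count such points according to their blocks.

- Blocks appended at times $t<j$ contain at most $j$ points in all.
- In a cancelling block with $t\ge j$, every point quick for $j$ was used to cancel a program less than $j$, since otherwise $j$ would have been cancelled. No program is cancelled twice, so these blocks contribute at most $j$ points in all.
- Suppose a changing block with $t\ge j$ contains a point quick for $j$. Case A did not apply, so $j>e+k$. Hence $e<j$, and $m<2j$ by (1). By admissibility the block contains at most $q(j,e,m)$ points quick for $j$. Different blocks have different $m$.

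The total is at most $\sigma(j)$. □

Finally, let $M_e$ identify $A(\sigma,h)$. If construction $e$ had infinitely many changing blocks, $M_e$ would diverge on $f_e$, contrary to Claim 2. So it has finitely many, and by (1) it has finitely many blocks altogether. Let $\rho$ be the final string. At all large times case B applies and nothing is appended. By Claim 1, $c_e(\rho\tau)=c_e(\rho)$ for all long prefixes $\tau$ of $Y$. So $M_e$ converges on the nonrecursive function $\rho Y$. ■

This proves row (ii). P. Young observed that one particular machine of [4] converges on random functions [4, §5]. For the sets of Example 2, Theorem 3 isolates the property of random functions that causes such failures, and shows that no change of machine removes them.

## 6. The Operator-free Formula

Call a function $Y$ *hyperavoidable* if there is a recursive $b$ such that, for every $j$, $\phi_j$ diverges or differs from $Y$ at some $z\le b(j)$. For 0-1 valued $Y$ this notion is due to J. Miller; see [16].

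**Theorem 4.**

1. For all $\sigma,h$, some machine identifies $C(\sigma,h)$ and is deceived only by hyperavoidable functions.
2. For every hyperavoidable $Y$ there are $\sigma,h$ such that each machine identifying $C(\sigma,h)$ is deceived by $\rho Y$ for some string $\rho$. If $Y$ is 0-1 valued, the same holds with $C_{01}$ in place of $C$.

*Proof.* 1. The recursion theorem and padding give a recursive $u=u(i,j,x)>i$ such that $\phi_u$ copies $\phi_j$ on $[0,\sigma(u,x)]$ and $\phi_i$ elsewhere.

Candidate $\langle i,s\rangle$ stands for $\phi_i$. Eliminate it if $\Phi_i(x)>s$ for some $x\le i$. Also eliminate it on input $Y$ if, for some $j$ and some $x>i$, $\phi_j$ converges and agrees with $Y$ throughout $[0,\sigma(u,x)]$, and
$$\Phi_i(x)\ge\sum_{z\le\sigma(u,x)}h(z,\Phi_u(z)).$$

If $i$ witnesses $f\in C(\sigma,h)$, such agreement with $f$ makes $u$ a program for $f$. So $\langle i,s\rangle$ survives on $f$ for large $s$. If $\langle i,s\rangle$ survives on $Y$ and $\Phi_i(x)=\infty$, then $x>i$, and $Y$ is hyperavoidable with $b(j)=\sigma(u(i,j,x),x)$. Apply Lemma 1.

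2\. Let $b$ be a bound for $Y$. Put $\tau$ in $T$ unless there is an $a\le\#\tau$ such that $b(a)<|\tau|$ and
$$\Phi_a(z)\le\#\tau\quad\text{and}\quad\phi_a(z)=\tau(z)\qquad\text{for all }z\le b(a).$$
If $Y$ is 0-1 valued, keep only the binary strings. Then $T$ is a recursive tree, $Y\in[T]$, and no path is recursive. By Theorem 1 it suffices to find $\sigma,h$ with $S_T\subseteq C(\sigma,h)$.

In the construction of Theorem 1, let $t_e(x)=\max\{x,\#\tau\}$, where $\tau$ is the block containing position $x$. Take $H$ from Lemma 3. Let $a(j,n)$ be an effectively found index of $\lambda z[\phi_j(n+z)]$.

Call a pair $(j,n)$ *visible at $w$* if $j,n\le w$ and $\Phi_j(n+z)\le w$ for all $z\le b(a)$, where $a=a(j,n)$. Let $G(w)$ be the maximum of $w$ and, over all pairs visible at $w$, the numbers
$$a,\qquad \Phi_a(0),\dots,\Phi_a(b(a)),\qquad \#(\phi_a(0),\dots,\phi_a(b(a))).$$
Visibility is decidable and ensures that these numbers are finite, so $G$ is recursive. Put
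$$\sigma(j,x)=j+\max_{n\le x}\,\bigl(n+b(a(j,n))\bigr),\qquad h(z,y)=1+H(G(\max\{z,y\})).$$

Let $f_e$ be total and $\phi_j=f_e$. Let $x$ lie in the block $\tau$ beginning at position $n$, and write $a=a(j,n)$. Let $w$ be the largest value of $\max\{z,\Phi_j(z)\}$ for $z\le\sigma(j,x)$. Then $x\le w$, and $(j,n)$ is visible at $w$.

If $|\tau|\le b(a)$, then $\tau$ is a prefix of $(\phi_a(0),\dots,\phi_a(b(a)))$. If $|\tau|>b(a)$, then $\phi_a$ agrees with $\tau$ up to $b(a)$, so $\tau\in T$ forces $\#\tau<a$ or $\#\tau<\Phi_a(z)$ for some $z\le b(a)$. In either case $\#\tau\le G(w)$. Hence
$$\Phi_{i(e)}(x)\le H(G(w))<h(z,\Phi_j(z))$$
for a $z\le\sigma(j,x)$ at which $w$ is attained. Thus $f_e\in C(\sigma,h)$. ■

Rows (iii) and (iv) follow from Theorem 4 and the next remark, which is essentially contained in [16].

**Remark.** $X$ computes a hyperavoidable function iff it computes a DNR function. It computes a 0-1 valued hyperavoidable function iff it computes a recursively bounded DNR function.

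To see this, let $Y$ be hyperavoidable with bound $b$. Let $\phi_{s(n)}$ be the string with code $\phi_n(n)$, if that converges. Then $d(n)=\#(Y(0),\dots,Y(b(s(n))))$ is DNR. It is recursively bounded when $Y$ is 0-1 valued.

Conversely, a DNR function $d$ is hyperavoidable with $b(j)=j$. If $d\le r$ with $r$ recursive, let $Y$ be the characteristic function of the graph of $d$. Let program $p(j)$, on input $n$, search for a $y\le r(n)$ with $\phi_j(\langle n,y\rangle)=1$ and output it. If $\phi_j$ agreed with $Y$ at every $\langle p(j),y\rangle$ with $y\le r(p(j))$, we would have $\phi_{p(j)}(p(j))=d(p(j))$. So $Y$ is hyperavoidable.

This completes the proof of the Main Theorem.

## 7. Strong Identification on $P_\infty$

It is stated in [4, §7] that machines strong on $P_\infty$ identify less than machines strong on $R$. For 0-1 valued functions we show that they gain something in return: fewer oracles can deceive them. Call a recursive binary tree *bi-immune* if all its paths are.

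**Theorem 5.**

1. If $M$ is strong on $P_\infty$, every 0-1 valued function that deceives $M$ is a path of a bi-immune tree.
2. If $T$ is a bi-immune tree, then $S_T$ is identified by a machine strong on $P_\infty$.

Hence $X$ defeats some set of 0-1 valued recursive functions identified by a machine strong on $P_\infty$ iff $X$ computes a path of a bi-immune tree.

*Proof.* 1. Let $M=M_e$ converge on $Y$ to a wrong index $i$. As in the lemma of [4, §2], there is an input sequence $\vec\alpha$ drawn from $Y$ such that $c_e$ is constant on all its extensions drawn from $Y$. Otherwise we could alternately raise $c_e$ and append the next pair of $Y$, obtaining an enumeration on which $M$ diverges. Lengthen $\vec\alpha$ so that the finite function $\alpha$ which it lists is not contained in $\phi_i$.

Put a binary $\tau$ in $T$ if it is compatible with $\alpha$, and $c_e(\vec\beta)=c_e(\vec\alpha)$ for every extension $\vec\beta$ of $\vec\alpha$ of length at most $|\tau|$ drawn from $\alpha\cup\tau$. This is a recursive tree, and $Y\in[T]$.

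Suppose some path had a subfunction $\psi\in P_\infty$. Then $\alpha\cup\psi\in P_\infty$, and $M$ would converge to $i$ on any enumeration of it that begins with $\vec\alpha$. This contradicts strongness.

2\. Use the candidates of Theorem 1 with a new rule. Let $\theta$ eliminate $e$ if there are a value $\rho$ reached in construction $e$ and an integer $\ell$ such that

- no string of length less than $\ell$ is the next block after $\rho$, and
- $\theta$ is incompatible with $\rho\tau$ for every $\tau\in T$ of length $\ell$.

Both conditions can be checked because $T$ is binary.

Suppose $f_e$ is total. If the first condition holds, the next block has a prefix $\tau\in T$ of length $\ell$, and $\rho\tau\subset f_e$. So $e$ survives on $f_e$.

Suppose $f_e$ is a finite string $\rho$ and $e$ survives on $\psi$. For each $\ell$, some $\tau\in T$ of length $\ell$ makes $\rho\tau$ compatible with $\psi$. By König's lemma, $\psi\subseteq\rho Y$ for some $Y\in[T]$, so $\psi\notin P_\infty$.

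Thus every survivor on a member of $P_\infty$ stands for a total extension of it. Lemma 1 gives the machine. The last assertion of the theorem now follows from Theorem 1. ■

**Theorem 6.** There is a recursive binary tree with no recursive path, one of whose paths $X$ computes no bi-immune function. Consequently $X$ defeats some set of 0-1 valued recursive functions identified by a machine strong on $R$, but no such set identified by a machine strong on $P_\infty$.

Nonrecursive oracles that compute no bi-immune function were found by Jockusch [12]. Our task is to place one on such a tree. We extend the usual construction of a thin class, which goes back to Martin and Pour-El [17]; compare also [9].

*Proof.* All strings in this proof are binary. A *splitting map* is a map $U$ from strings to strings such that $U(\alpha0)$ and $U(\alpha1)$ are incompatible extensions of $U(\alpha)$. Let $[U]$ be the set of infinite sequences that, for every $\ell$, extend some $U(\alpha)$ with $|\alpha|=\ell$.

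A *requirement* is a pair $(D,V)$. Here $D$ is a finite set of strings of one length, called the *level*, and $V$ is an r.e. set of $D$-indexed families of strings. A $D$-indexed family of strings or sequences *meets* the requirement if it extends some member of $V$ in every coordinate.

Let $(\Gamma_e)$ list the oracle programs. List the following requirements effectively. There are finitely many at each level.

(a) For each $e$ and $\alpha$ with $|\alpha|\ge e$: $D=\{\alpha\}$, and $V$ is the $e$-th r.e. set of strings.

(b) For each $e,\beta$ and $\ell\ge\max\{e,|\beta|\}$: $D$ is the set of extensions of $\beta$ of length $\ell$. A family $(\tau_\alpha)$ is in $V$ if there is an $n\ge\ell$ with $\Gamma_e^{\tau_\alpha}(n)=0$ for all $\alpha\in D$.

Let $U_0$ be the identity, and let $V_s$ be the part of $V$ enumerated in $s$ steps.

> "*Stage $s$:* Among the first $s$ requirements, find the first for which $(U_s(\alpha))_{\alpha\in D}$ extends no member of $V_s$, but $(U_s(\alpha\gamma_\alpha))_{\alpha\in D}$ does for some strings $\gamma_\alpha$ of length $s$. Put $U_{s+1}(\alpha\delta)=U_s(\alpha\gamma_\alpha\delta)$ for all $\alpha\in D$ and all $\delta$, and keep the other values. If there is no such requirement, put $U_{s+1}=U_s$."

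The $U_s$ are uniformly recursive splitting maps, and $[U_{s+1}]\subseteq[U_s]$. An action at level $\ell$ changes no value at a lower level and only extends values at level $\ell$. So once the requirements of lower levels have finished acting, each requirement of level $\ell$ acts at most once.

By induction, every requirement acts finitely often, and $U=\lim_sU_s$ exists and is a splitting map. Moreover $Q=[U]$ equals $\bigcap_s[U_s]$: each level eventually settles, and each $U(\alpha)$ has an extension in every one of the closed sets $[U_s]$. Hence $Q$ is the set of paths of the recursive tree
$$\{\tau\mid\tau\text{ has an extension in }[U_{|\tau|}]\}.$$

Let $Q_\alpha$ be the set of members of $Q$ that extend $U(\alpha)$. It is infinite. The construction ensures:

$(\ast)$ If a family $(Z_\alpha)_{\alpha\in D}$ with $Z_\alpha\in Q_\alpha$ meets a requirement, then so does $(U(\alpha))_{\alpha\in D}$.

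Indeed, the requirement would otherwise be eligible at every large stage, and would act infinitely often.

*No member of $Q$ is recursive.* Suppose $Z\in Q$ is. The strings incompatible with $Z$ form an r.e. set, say the $e$-th. Choose $\alpha$ of length $e$ with $Z\in Q_\alpha$. Any other member of $Q_\alpha$ meets the corresponding requirement (a). By $(\ast)$, $U(\alpha)$ is incompatible with $Z$, which is absurd.

*For all $e$ and $\beta$ there is an $\alpha\supseteq\beta$ such that $\Gamma_e^Z$ is not a bi-immune function for any $Z\in Q_\alpha$.* There are two cases.

Case 1: $\Gamma_e^Z(n)$ is undefined or greater than 1 for some $Z\in Q_\beta$ and some $n$. Consider the r.e. set of strings $\tau$ with $\Gamma_e^\tau(n)\in\{0,1\}$. Choose $\alpha\supseteq\beta$ with $Z\in Q_\alpha$, long enough that (a) applies to this set. Then $U(\alpha)$ does not meet that requirement. By $(\ast)$ no member of $Q_\alpha$ does, so $\alpha$ is as desired.

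Case 2: $\Gamma_e^Z$ is total and 0-1 valued for all $Z\in Q_\beta$. For $\alpha\supseteq\beta$, put $\psi_\alpha(n)=y$ if $\Gamma_e^Z(n)=y$ for all $Z\in Q_\alpha$. By compactness $\psi_\alpha$ is partial recursive. It suffices to find an $\alpha$ for which its domain is infinite.

If the values of $U$ meet requirement (b) for $e,\beta$ and every $\ell$, then $\psi_\beta(n)=0$ for infinitely many $n$. Otherwise fix an $\ell$ for which they do not. By $(\ast)$, for each $n\ge\ell$ there is an $\alpha\in D$ such that no $Z\in Q_\alpha$ has $\Gamma_e^Z(n)=0$. For this $\alpha$ we have $\psi_\alpha(n)=1$. Since $D$ is finite, one $\alpha$ serves for infinitely many $n$.

Now choose $\alpha_0\subsetneq\alpha_1\subsetneq\cdots$ so that $\alpha_e$ disposes of $\Gamma_e$, and let $X=\bigcup_eU(\alpha_e)$. Then $X\in Q$, and $X$ computes no bi-immune function. The consequence follows from Theorems 1 and 5. ■

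## 8. Open Problems

1. Does every DNR function compute a path of a bi-immune tree? Jockusch and Lewis [13] showed that it computes a bi-immune function. A positive answer would place the condition of Theorem 5 between rows (iv) and (v).

2. In rows (ii)–(iv) the parameters may depend on the oracle. Characterize the oracles that defeat $A(\sigma,h)$ for one fixed natural choice, such as Turing machine time with $\sigma(j)=j$ and $h$ a polynomial.

## 9. Conclusion

The machines of [4] that are strong on $R$ are more trustworthy than their specification requires. Without alteration they are strong on $R^X$ for every $X$ that is low for isomorphism, and so for every 2-generic $X$ [8]. For any other oracle, there is a set that one of them identifies and that no machine can identify with the wider guarantee.

The individual examples differ widely in this respect. Some machine for the approximations to the halting problem is deceived only by data from which one can compute a completion of Peano arithmetic. For the compressed functions with suitable parameters, a finite preamble followed by a random sequence deceives any machine that identifies them.
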